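# Global optimality of coordinate great circle descent for sparse Gaussian single-index models

Claude

*Autonomous unpublished manuscript*

Coordinate great circle descent was introduced by Zeng and Wu (2013) to fit penalized single-index models. It seeks coordinate minimum points, which are known to be stationary. We show that they can be globally optimal. Let the $p$ predictors be Gaussian, with an unknown covariance matrix whose eigenvalues are bounded above and below. Let the index be $s$-sparse and the link arbitrary and unknown, and use a smoothed distance covariance with a suitably tuned lasso penalty. If $n$ exceeds a link-dependent multiple of $\max(N,s)\log(pn)$, then with high probability the global minimizer is the only coordinate minimum point up to sign, and its error is $O(\sqrt{s\log(pn)/n})$. The explicit quantity $N$ adapts to the coefficients and is $O(s^k)$, where $k$ is the generative exponent of the link. Run with a small tolerance, the algorithm approximates this minimizer from every start in polynomial time, although there may be $p-s$ spurious local minimizers. A slower rate holds without eigenvalue conditions. For independent predictors, links with bounded likelihood ratios and $s\le p^{1/2-\nu}$, $\nu>0$, we prove that efficient statistical query algorithms need a sample size of order $N$, whatever the sizes of the coefficients.

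AMS 2000 subject classifications: Primary 62G08, 62J07; secondary 90C26.

Keywords and phrases: Coordinate descent, Distance covariance, Generative exponent, Global optimality, Single-index model, Statistical queries.

## 1. INTRODUCTION

In a single-index model the response depends on many predictors through one linear combination $\theta^TX$, by way of an unspecified link. Only the direction of $\theta$ is identifiable, so a natural sparse estimator solves

$$\min_\beta\ \ell(\beta)+\lambda\|\beta\|_1\quad\text{over }\beta\text{ of unit norm},\tag{1}$$

where $\ell$ measures lack of fit. Zeng and Wu (2013) proposed to attack (1) by minimizing, in turn, over the great circles that join the current point to the coordinate vectors. They called a point that none of these searches improves a coordinate minimum point, and proved that such points are stationary. They left open whether the output is a local minimizer.

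The statistical question behind this is whether the computed point estimates $\theta$. For many nonconvex penalized problems, Loh and Wainwright (2015, 2017) showed that every stationary point does. No such theorem can be expected for (1). For the criterion studied below, a symmetric link can turn every irrelevant coordinate vector into a strict local minimizer.

Other estimators face a related difficulty. Alquier and Biau (2013) obtained risk bounds for general smooth links, but no polynomial bound on computation. Convex methods (Plan and Vershynin, 2016; Lin et al., 2019) need the index to be correlated with a function of the response. Damian et al. (2024) measured the failure of this condition by an integer $k$, the generative exponent. For standard Gaussian predictors and $s=o(\sqrt p)$, Chen et al. (2025) identified $s^k$, up to logarithms, as the worst-case sample size for efficient statistical query algorithms. Smaller sample sizes for unequal coefficients are known in sparse phase retrieval (Xu, Zhang and Wang, 2025) and sparse principal component analysis (Xu, Wang and Eldar, 2025). Both correspond to $k=2$. These last three works analyze specially designed procedures.

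This article shows that the plain great circle search is enough. For Gaussian predictors with bounded spectrum, any link, and a sufficiently large sample, a penalized distance covariance criterion has just one coordinate minimum point up to sign, namely its global minimizer. The sample size required is governed by a quantity $N$ that is defined for every exponent, covariance matrix and coefficient vector. For independent predictors, bounded likelihood ratios and $s\le p^{1/2-\nu}$, we also show that $N$ is a computational barrier for each profile of coefficient sizes separately.

The argument rests on a simple feature of great circles: each contains a coordinate vector. A coordinate minimum point is therefore at least as good as the best single predictor, and we show that no bad stationary point lies below that level. Beck and Vaisbourd (2016) observed, for sparse principal components, that coordinatewise optimality can be much stronger than stationarity. Growing a correlation from the best single coordinate is also the idea of Xu, Wang and Eldar (2025).

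Section 2 defines the criterion and the algorithm. Section 3 proves the main theorems, and Section 4 treats computation. Lower bounds are given in Section 5 and limitations in Section 6.

## 2. GREAT CIRCLE DESCENT FOR PENALIZED DISTANCE COVARIANCE

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y$ is real and $X\sim N(0,\Sigma)$ in $\mathbb R^p$, $p\ge2$. The matrix $\Sigma$ has unit diagonal and is otherwise unknown. Write

$$\langle u,v\rangle=u^T\Sigma v,\qquad \langle u,v\rangle_n=\frac1n\sum_{i=1}^n(u^TX_i)(v^TX_i),$$

with seminorms $\|\cdot\|$ and $\|\cdot\|_n$. Note that $\|u\|\le\|u\|_1$.

We assume that $\|\theta\|=1$, that $Y$ is conditionally independent of $X$ given $Z=\theta^TX$, and that $Y$ is not independent of $Z$. The law of $(Z,Y)$ is called the *link law*. It is subject to no smoothness, monotonicity or moment condition. The accuracy of $\beta$ is measured by $r(\beta)=|\langle\beta,\theta\rangle|/\|\beta\|$, the absolute correlation of $\beta^TX$ with $Z$.

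Let $h_l$ be the orthonormal Hermite polynomials. The generative exponent is

$$k=\min\{l\ge1:\ E(h_l(Z)\mid Y)\text{ is not almost surely }0\}.$$

It is finite, since otherwise $P(Y\le y\mid Z)$ would be constant for every $y$.

Let $F$ be the logistic distribution function. Let $W$ be the matrix with entries $|F(Y_i)-F(Y_l)|$, doubly centered so that its rows and columns sum to zero. Define $D_n\ge0$ by

$$D_n(\beta)^2=\frac1{2n^2}\sum_{i,l}\phi\big(\beta^T(X_i-X_l)\big)W_{il},\qquad \phi(t)=E\,\frac{1-\cos\omega t}{\omega^2},\quad\omega\sim N(0,1).\tag{2}$$

The function $\phi$ is a smoothed multiple of the absolute value, with $\phi''(t)=e^{-t^2/2}$. Thus $D_n$ is a smoothed form of the distance covariance of Székely et al. (2007). Distance covariance was used for index estimation by Sheng and Yin (2013), and with a penalty by Chen et al. (2018). We consider

$$\min_\beta\ Q(\beta)=-D_n(\beta)+\lambda\|\beta\|_1\quad\text{subject to}\quad\|\beta\|_n=1.\tag{3}$$

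Let $e_j$ be the $j$th coordinate vector and $\hat e_j=e_j/\|e_j\|_n$. Let $\mathcal C(\beta,e_j)$ be the set of feasible points in the span of $\beta$ and $e_j$. After rescaling to Euclidean length one, this is the great circle of Zeng and Wu (2013). A feasible $\beta$ is an *$\varepsilon$-coordinate minimum point* if

$$Q(\beta)\le Q(\beta')+\varepsilon\quad\text{for all }\beta'\in\mathcal C(\beta,e_j),\ j=1,\dots,p.\tag{4}$$

The case $\varepsilon=0$ is their definition. The algorithm with tolerance $\varepsilon$ cycles through $j=1,\dots,p$ and moves to a minimizer of $Q$ on $\mathcal C(\beta,e_j)$ whenever this lowers $Q$ by more than $\varepsilon$. It stops after a cycle without a move.

The required sample size depends on how much $\ell_1$ norm is needed to reach a given correlation. Put $\rho_0=\max_j|\langle e_j,\theta\rangle|$ and

$$L(\rho)=\min\{\|v\|_1:\|v\|\le1,\ \langle v,\theta\rangle=\rho\},\qquad N=\max_{\rho_0/2\le\rho\le1/2}\frac{L(\rho)^2}{\rho^{2k}}.\tag{5}$$

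Since $|\langle v,\theta\rangle|\le\rho_0\|v\|_1$ and $v=\rho\theta$ is admissible, we have $\rho/\rho_0\le L(\rho)\le\rho\|\theta\|_1$. Hence

$$1\le\rho_0^{-2k}\le N\le4^{k-1}\|\theta\|_1^2\,\rho_0^{2-2k}\le4^{k-1}\|\theta\|_1^{2k}.\tag{6}$$

For example, let $\Sigma=I$. If $\theta$ has $s$ nonzero entries of equal size, then $N=4^{k-1}s^k$. If one of its $s$ entries is bounded away from zero, then $N=O(s)$ for every fixed $k$. For $k=2$, $N$ is the analogue of the profile quantity of Xu, Wang and Eldar (2025).

Throughout,

$$\eta=\sqrt{\log(pn)/n}.$$

The letters $c,C$ denote positive constants that depend only on the link law, unless stated otherwise, and may change between occurrences. The same applies to the constants in $O(\cdot)$. They do not depend on the tuning constants $A$ and $c_0$, which are taken sufficiently large and sufficiently small, respectively.

## 3. GLOBAL OPTIMALITY ANALYSIS

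### 3.1 The criterion and its fluctuations

Let $\mathcal H$ be the space of square integrable complex functions of independent variables $\omega\sim N(0,1)$ and $\xi\sim\mathrm{uniform}(0,1)$. Give it the real inner product $(f,g)=\mathrm{Re}\,E f\bar g$ and the norm $|\cdot|_{\mathcal H}$. Let $P_n$ and $P$ denote the sample and population means, and set

$$\chi_\omega(t)=(e^{\mathrm i\omega t}-1)/\omega,\qquad T_\xi=1\{F(Y)\le\xi\}-P(F(Y)\le\xi),$$

$$G(\beta)=P\{\chi_\omega(\beta^TX)T_\xi\},\qquad G_n(\beta)=P_n\{\chi_\omega(\beta^TX)(T_\xi-P_nT_\xi)\}.$$

The mean over $\omega$ of $\mathrm{Re}\,\chi_\omega(t)\overline{\chi_\omega(t')}$ is $\phi(t)+\phi(t')-\phi(t-t')$. The mean over $\xi$ of the product of the $i$th and $l$th values of $T_\xi-P_nT_\xi$ is $-W_{il}/2$. Therefore $D_n=|G_n|_{\mathcal H}$. With $\partial_u$ denoting the derivative in direction $u$, we have at every $\beta$

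$$|G_n|_{\mathcal H}\le\|\beta\|_n,\qquad|\partial_uG_n|_{\mathcal H}\le\|u\|_n,\qquad|\partial_u^2G_n|_{\mathcal H}\le\|u\|_n^2.\tag{7}$$

In particular $Q(\beta)\ge\lambda\|\beta\|_1-1$ on the feasible set, so (3) has a global minimizer.

The first lemma shows that the population criterion increases with the correlation, for every link.

**Lemma 1.** *There is an $\mathcal H$-valued map $\Gamma(m,x)$, determined by the link law and smooth in a neighborhood of $\mathcal D=\{m^2\le x\le4\}$, such that $G(\beta)=\Gamma(\langle\beta,\theta\rangle,\|\beta\|^2)$ for $\|\beta\|\le2$. On $\mathcal D$, the map and its partial derivatives satisfy*

$$c|m|^k\le|\Gamma|_{\mathcal H}\le C|m|^k,\qquad|\Gamma_x|_{\mathcal H}\le C|m|^k,\qquad|\Gamma_m|_{\mathcal H}\le C|m|^{k-1},$$

*and $(\Gamma,\Gamma_m)\ge|\Gamma|_{\mathcal H}^2/(2m)$ when $m>0$.*

*Proof.* With $m=\langle\beta,\theta\rangle$ and $x=\|\beta\|^2$, the variable $\beta^TX-mZ$ is $N(0,x-m^2)$ and independent of $(Z,Y)$. Thus $G(\beta)$ equals

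$$\Gamma(m,x)=e^{-(x-m^2)\omega^2/2}P\{\chi_\omega(mZ)T_\xi\}=\omega^{-1}e^{-x\omega^2/2}\Phi(m\omega),$$

where the generating function of the Hermite polynomials gives

$$\Phi(t)=\sum_{l\ge1}\frac{(\mathrm it)^l}{\sqrt{l!}}f_l,\qquad f_l(\xi)=P\{h_l(Z)T_\xi\}.$$

The first expression and dominated convergence show that $\Gamma$ is smooth for $m^2<x+1/4$.

Let $|\cdot|_\xi$ be the norm of $L^2(0,1)$. Bessel's inequality gives $\sum_l|f_l|_\xi^2\le1$. Also $f_l=0$ exactly when $E(h_l(Z)\mid Y)=0$, so the series starts at $l=k$. By the Cauchy–Schwarz inequality,

$$|\Phi(t)|_\xi^2\le t^{2k}e^{t^2},\qquad|\Phi'(t)|_\xi^2\le Ct^{2k-2}(1+t^2)e^{t^2}.$$

Since $m^2\le x\le4$, integrating over $\omega$ proves the three upper bounds. The lower bound follows by integrating over small $\omega$, because $|\Phi(t)|_\xi\ge c|t|^k$ near zero.

For $m>0$, the substitution $t=m\omega$ gives

$$\frac{|\Gamma(m,x)|_{\mathcal H}^2}{m}=\frac1{\sqrt{2\pi}}\int t^{-2}e^{-(x+1/2)t^2/m^2}|\Phi(t)|_\xi^2\,dt.$$

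The right side is nondecreasing in $m$. Differentiating the left side proves the last claim. □

Write $\|u\|_*=\max(\|u\|,\eta\|u\|_1)$.

**Lemma 2.** *Let $\eta$ be below a small absolute constant. There is an event $\mathcal E$ of probability at least $1-1/(pn)$ on which the following hold. For all $u,v$,*

$$|\langle u,v\rangle_n-\langle u,v\rangle|\le C\eta(\|u\|_1\|v\|_*+\|u\|_*\|v\|_1).\tag{8}$$

*For all $a\in[1/2,1/\eta]$, all $\beta$ with $\|\beta\|\le2$ and $\|\beta\|_1\le a$, and all $u$,*

$$|(G_n-G)(\beta)|_{\mathcal H}\le C\eta a,\tag{9}$$

$$|\partial_u(G_n-G)(\beta)|_{\mathcal H}\le C\eta(a\|u\|+\|u\|_1),\tag{10}$$

$$|\partial_u^2(G_n-G)(\beta)|_{\mathcal H}\le C(\eta a)^{1/2}\|u\|_*^2+C(\eta\|u\|_1)^{1/2}\|u\|_*^{3/2}.\tag{11}$$

*Proof.* We use two results from generic chaining. First, suppose that the functions in a class have sub-Gaussian norm at most $d$, and let $\gamma$ be the $\gamma_2$ functional of the class for that norm. By Dirksen (2015, Theorem 5.5), for $q\ge1$,

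$$\Big\|\sup_f|(P_n-P)f^2|\Big\|_{L^q}\le C\Big(\frac{\gamma^2}n+\frac{d\gamma}{\sqrt n}+d^2\sqrt{\frac qn}+d^2\frac qn\Big).$$

Second, the $\gamma_2$ functional of a centered Gaussian process, for its canonical metric, is at most a constant times its expected supremum (Talagrand, 2014, Theorem 2.4.1).

Take $q=\log(pn)\ge2$ and $\mathcal B_a=\{\beta:\|\beta\|\le2,\|\beta\|_1\le a\}$. Let $1\le a,b\le2/\eta$. Let $f,g$ be $\Lambda$-Lipschitz with $|f(0)|,|g(0)|\le\Lambda$, and let $|T(Y)|\le1$. Consider the two classes

$$\{Tf(\beta^TX)\pm g(u^TX):\ \beta\in\mathcal B_a,\ u\in\mathcal B_b\}.$$

They have $d\le C\Lambda$, and their sub-Gaussian increments are at most $C\Lambda(\|\beta-\beta'\|+\|u-u'\|)$. Hence $\gamma\le C\Lambda(a+b)E\|X\|_\infty\le C\Lambda(a+b)\sqrt{\log p}$. Polarization yields

$$\Big\|\sup_{\beta\in\mathcal B_a,\,u\in\mathcal B_b}\big|(P_n-P)\,Tf(\beta^TX)g(u^TX)\big|\Big\|_{L^q}\le C\Lambda^2\eta(a+b).\tag{12}$$

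Let $\tilde G_n$ be $G_n$ with the term $P_nT_\xi$ omitted. We apply (12) in three ways. In each, the bound is on the $L^q$ norm of the supremum over $\mathcal B_a\times\mathcal B_b$.

(a) Taking $f(t)=g(t)=t$ and $T=1$ bounds $|\langle\beta,u\rangle_n-\langle\beta,u\rangle|$ by $C\eta(a+b)$.

(b) Take $f(t)=\cos\omega t$ or $\sin\omega t$, $g(t)=t$, $T=T_\xi$ and $\Lambda=1+|\omega|$. Minkowski's inequality in $(\omega,\xi)$ bounds $|\partial_u(\tilde G_n-G)|_{\mathcal H}$ by $C\eta(a+b)$.

(c) The second derivative involves $-\omega e^{\mathrm i\omega\beta^TX}(u^TX)^2T_\xi$. Put $M=\{\eta(a+b)\}^{-1/4}$, $g_1(t)=\min(t^2,4M^2)$ and $g_2(t)=2(|t|-M)_+$. Then $0\le t^2-g_1(t)\le g_2(t)^2$. As in (b), the part containing $g_1$ contributes at most $CM^2\eta(a+b)$. The remainder is at most $(P_n+P)g_2(u^TX)^2$, which contributes at most $CM^{-2}+C\eta b$ by (12). So $|\partial_u^2(\tilde G_n-G)|_{\mathcal H}$ is bounded by $C\{\eta(a+b)\}^{1/2}$.

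By Markov's inequality, each supremum exceeds $e^3$ times its bound with probability at most $(pn)^{-3}$. We take a union bound over the $O(\log^2n)$ pairs $(a,b)$ of powers of two. In addition, $\sup_\xi|P_nT_\xi|\le\eta$ except with probability $2e^{-2n\eta^2}=2(pn)^{-2}$ (Massart, 1990). Call the resulting event $\mathcal E$. On it, (a) gives $\|u\|_n\le C$ for $u\in\mathcal B_b$, so replacing $\tilde G_n$ by $G_n$ adds at most $C\eta$ in (b) and (c).

For any $u\ne0$, the vector $u/\|u\|_*$ lies in $\mathcal B_b$ for a power of two with $1\le b\le2\|u\|_1/\|u\|_*\le2/\eta$. Rescaling proves (8), (10) and (11). Finally $G_n(0)=G(0)=0$, and integrating (10) from $0$ to $\beta$ proves (9). □

### 3.2 Accuracy of all coordinate minimum points

The first theorem needs neither exact sparsity nor any condition on the eigenvalues of $\Sigma$.

**Theorem 1.** *There are constants $A,c_0,c,C$, depending only on the link law, with the following property. Suppose that*

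$$A\eta\le\lambda\le c_0N^{-1/2},\qquad0\le\varepsilon\le\lambda^4.$$

*On $\mathcal E$, every $\varepsilon$-coordinate minimum point $\beta$ of (3) satisfies $r(\beta)\ge c$ and*

$$1-r(\beta)^2+\lambda\|\beta\|_1\le C\inf_{\|v\|=1}\big\{1-r(v)^2+\lambda\|v\|_1\big\}\le C\lambda\|\theta\|_1.\tag{13}$$

The choice $\lambda=A\eta$ is allowed once $n\ge(A/c_0)^2N\log(pn)$.

*Proof of Theorem 1.* Put $a=\|\beta\|_1$ and $m=\langle\beta,\theta\rangle$. Since $Q$ is even, we may assume that $m\ge0$.

*Step 1: comparison with single predictors.* By (8), $1/2\le\|e_j\|_n^2\le2$. Since $\hat e_j\in\mathcal C(\beta,e_j)$, we have $Q(\beta)\le Q(\hat e_j)+\varepsilon\le1$. Thus $\lambda a\le2$ and $\eta a\le2/A$. For large $A$, (8) then gives $1/2\le\|\beta\|^2\le2$, hence $a\ge1/2$, and

$$|\langle u,\beta\rangle_n-\langle u,\beta\rangle|\le C\,R(u),\qquad R(u)=\eta(a\|u\|+\|u\|_1).\tag{14}$$

In particular $\|\beta\|=1+O(\eta a)$.

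Choose $j$ attaining $\rho_0$. By (9) and Lemma 1,

$$D_n(\hat e_j)\ge c\rho_0^k-C\eta,\qquad D_n(\beta)\le Cm^k+\lambda a/2.$$

The inequality $Q(\beta)\le Q(\hat e_j)+\varepsilon$ now gives $Cm^k\ge\lambda a/2+c\rho_0^k-C\lambda$. By (6), $\lambda\le c_0\rho_0^k$. Consequently

$$m\ge c\rho_0,\qquad\lambda a\le Cm^k.\tag{15}$$

It follows that $|G_n-G|_{\mathcal H}\le(C/A)|G|_{\mathcal H}$ at $\beta$. So $D_n$ is smooth near $\beta$, and $U=G_n(\beta)/D_n(\beta)$ lies within $C/A$ of $\Gamma/|\Gamma|_{\mathcal H}$. Here $\Gamma$ and its derivatives are evaluated at $(m,\|\beta\|^2)$. By Lemma 1, the number $w=(U,\Gamma_m)$ satisfies

$$cm^{k-1}\le w\le Cm^{k-1}.\tag{16}$$

*Step 2: approximate stationarity.* Define

$$\mu=\partial_\beta D_n(\beta)-\lambda a,\qquad g(v)=\partial_vD_n(\beta)-\mu\langle v,\beta\rangle_n.$$

We claim that

$$g(\beta)=\lambda a,\qquad|g(v)|\le(\lambda+C\sqrt\varepsilon)\|v\|_1.\tag{17}$$

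The equality is immediate. For the inequality, let $\alpha=\langle e_j,\beta\rangle_n$ and $\beta'=(\beta+te_j)/\|\beta+te_j\|_n$, with $|t|\le\lambda^2$. The normalizing factor is $1-t\alpha+O(t^2)$. Therefore $\|\beta'-\beta-t(e_j-\alpha\beta)\|_n\le Ct^2$. By (7) and $\lambda a\le2$,

$$D_n(\beta')\ge(U,G_n(\beta'))\ge D_n(\beta)+t\,\partial_{e_j-\alpha\beta}D_n(\beta)-Ct^2,$$

$$\lambda\|\beta'\|_1\le\lambda a-t\lambda a\alpha+\lambda|t|+Ct^2.$$

Thus (4) implies $tg(e_j)\le\lambda|t|+Ct^2+\varepsilon$. Take $t=\pm\sqrt\varepsilon$, or let $t\to0$ from both sides if $\varepsilon=0$. Linearity of $g$ proves (17).

For any $v$, put $\alpha=\langle v,\beta\rangle_n$ and $u=v-\alpha\beta$. Then $g(v)=(U,\partial_uG_n)+\lambda a\alpha$. Also

$$\partial_uG=\Gamma_m\langle u,\theta\rangle+2\Gamma_x\langle u,\beta\rangle,\qquad\langle u,\beta\rangle_n=0.$$

From (10) and (14) we obtain

$$g(v)=w\langle u,\theta\rangle+\lambda a\alpha+O(R(u)).\tag{18}$$

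*Step 3: the correlation is not small.* Let $K$ be a large constant, so that $Km\ge\rho_0$ by (15). Suppose that $Km\le1/2$, and let $v$ attain $L(Km)$. The definition of $N$ gives

$$\lambda\|v\|_1\le c_0(Km)^k\le c_0.$$

By (8), $|\alpha|\le\|v\|_n\le2$. Hence $\langle u,\theta\rangle\ge(K-2)m$ and $R(u)\le C\eta(a+\|v\|_1)$. Combining (15)–(18),

$$c(K-2)m^k\le C\lambda(a+\|v\|_1)\le C(1+c_0K^k)m^k,$$

with $c,C$ independent of $K$. Choose $K$ with $c(K-2)>2C$, and then $c_0\le K^{-k}$. This is a contradiction. Therefore $m>1/(2K)$, which gives $r(\beta)\ge c$ and $c\le w\le C$.

*Step 4: proof of (13).* Let $\|v\|=1$ and $\langle v,\theta\rangle\ge0$. Put $d_v=\{1-r(v)^2\}^{1/2}$, and define $d_\beta$ likewise. The left side of (13) is at most 3, so we may assume that $d_v^2+\lambda\|v\|_1$ is below a small constant.

Write $\zeta=\eta(a+\|v\|_1)\le3/A$. Decomposing $v$ and $\beta$ along and orthogonally to $\theta$, and using (14), we find

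$$m=r(\beta)+O(\zeta),\qquad|\alpha-r(v)r(\beta)|\le d_vd_\beta+C\zeta.$$

Thus $c\le\alpha\le2$, $R(u)\le C\zeta$, and

$$\langle u,\theta\rangle=r(v)-\alpha m\ge r(v)d_\beta^2-d_vd_\beta-C\zeta\ge\tfrac14d_\beta^2-d_v^2-C\zeta.$$

Now (17) and (18) give

$$cd_\beta^2+c\lambda a\le Cd_v^2+C\lambda\|v\|_1+C\eta a.$$

For large $A$ the last term is absorbed on the left. The second inequality in (13) follows by taking $v=\theta$. □

### 3.3 Uniqueness of the coordinate minimum point

We now come to the main result. The first two steps of its proof adapt the error and sparsity arguments for the lasso (Bickel et al., 2009). The third uses restricted curvature, in the spirit of Loh and Wainwright (2017).

**Theorem 2.** *Suppose that $\theta$ has at most $s$ nonzero entries and that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. There are constants $A,c_0,C$, depending only on $\kappa$ and the link law, such that if*

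$$A\eta\le\lambda\le c_0\max(N,s)^{-1/2},$$

*then the following hold on $\mathcal E$.*

*(i) Up to sign, problem (3) has exactly one coordinate minimum point $\hat\beta$, and it is the global minimizer.*

*(ii) The vector $\hat\beta$ has at most $Cs$ nonzero entries.*

*(iii) For $0\le\varepsilon\le\lambda^4$, every $\varepsilon$-coordinate minimum point $\beta$ satisfies, after a choice of signs,*

$$\|\beta-\theta\|_2\le C\lambda\sqrt s,\qquad\|\beta-\hat\beta\|_2\le C(s\varepsilon)^{1/4}.$$

*Proof.* Constants may now depend on $\kappa$, so $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent. Put $\delta=\lambda\sqrt s\le c_0$. We keep the notation and the sign convention of the previous proof. By (13), $a\le C\|\theta\|_1\le C\sqrt s$. Hence $R(u)\le C\delta\|u\|+\eta\|u\|_1$.

*Step 1: distance to $\theta$.* The number $\alpha_0=\langle\theta,\beta\rangle_n=m+O(\delta)$ lies in $[c,2]$. Take $v=\theta/\alpha_0$ in (18), so that $\alpha=1$ and $u=v-\beta$. By (14),

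$$\langle u,\theta\rangle=\alpha_0(\|u\|^2+\langle u,\beta\rangle)\ge c\|u\|^2-CR(u).$$

If $J$ is the support of $\theta$, then

$$\|v\|_1-a\le2\|u_J\|_1-\|u\|_1\le C\sqrt s\|u\|-\|u\|_1.$$

Using $\sqrt\varepsilon\le\lambda^2$ in (17), we get

$$c\|u\|^2+\lambda\|u\|_1\le C\delta\|u\|+C\eta\|u\|_1+C\delta^2.$$

For large $A$ this gives $\|u\|\le C\delta$. Then $1/\alpha_0=\|v\|=\|\beta\|+O(\delta)=1+O(\delta)$, so $\|\beta-\theta\|\le C\delta$.

*Step 2: sparsity.* Let $\hat\beta$ be a global minimizer with $\langle\hat\beta,\theta\rangle\ge0$. It satisfies (4) with $\varepsilon=0$, so all the preceding bounds apply to it. Denote its versions of $g$ and $\mu$ by $\hat g$ and $\hat\mu$. By (17), $|\hat g(e_j)|\le\lambda$ for all $j$, with equality on the support of $\hat\beta$. That support is therefore contained in

$$S=\{j:|\hat g(e_j)|>\lambda/2\}.$$

Apply (18) at $\hat\beta$ with $v=\sum_{j\in S}\operatorname{sign}(\hat g(e_j))e_j$. By (14), both $|\alpha|$ and $\|u\|$ are at most $C(|S|^{1/2}+\eta|S|)$. Also $\|u\|_1\le|S|+C\sqrt s|\alpha|$ and

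$$|\langle u,\theta\rangle|\le|\langle u,\theta-\hat\beta\rangle|+|\langle u,\hat\beta\rangle|\le C\delta\|u\|+CR(u).$$

It follows that

$$\lambda|S|/2\le\hat g(v)\le C\delta|S|^{1/2}+C\eta|S|.$$

Hence $|S|\le Cs$, which proves (ii).

*Step 3: distance to $\hat\beta$.* Let $\Delta=\beta-\hat\beta$, $y=\|\Delta\|$ and $z=\eta\|\Delta\|_1$. We bound $g(\Delta)-\hat g(\Delta)$ from both sides. By (17) and the definition of $S$,

$$g(\Delta)-\hat g(\Delta)=\{\lambda\|\beta\|_1-\hat g(\beta)\}+\{\lambda\|\hat\beta\|_1-g(\hat\beta)\}\ge\frac\lambda2\|\Delta_{S^c}\|_1-C\sqrt{s\varepsilon}.\tag{19}$$

Every point of the segment from $\hat\beta$ to $\beta$ is within $C\delta$ of $\theta$ and has $\ell_1$ norm at most $C\sqrt s$. There $G_n=\Gamma(1,1)+O(\delta)$, so $D_n$ is smooth and bounded below by $c$. Feasibility gives $\langle\Delta,\beta\rangle_n=-\langle\Delta,\hat\beta\rangle_n=\|\Delta\|_n^2/2$. By the mean value theorem, for some $\tilde\beta$ on the segment,

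$$g(\Delta)-\hat g(\Delta)=\partial_\Delta^2D_n(\tilde\beta)-\tfrac12(\mu+\hat\mu)\|\Delta\|_n^2.\tag{20}$$

Define $w_1=(\Gamma,\Gamma_m)/|\Gamma|_{\mathcal H}$ and $w_2=2(\Gamma,\Gamma_x)/|\Gamma|_{\mathcal H}$, both evaluated at $(1,1)$. Lemma 1 gives $w_1\ge c$. By (10) and (8),

$$\mu,\ \hat\mu=w_1+w_2+O(\delta),\qquad\|\Delta\|_n^2=y^2+O(z(y+z)).\tag{21}$$

Since $\langle\Delta,\beta+\hat\beta\rangle_n=0$, (14) and Step 1 show that $\langle\Delta,\theta\rangle$ and $\langle\Delta,\tilde\beta\rangle$ are $O(\delta y+z)$. At $\tilde\beta$, the chain rule and (10) therefore give

$$|\partial_\Delta G_n|_{\mathcal H}\le C(\delta y+z),\qquad\partial_\Delta^2G=2\Gamma_xy^2+O((\delta y+z)^2).$$

Together with (11), these bounds yield

$$\partial_\Delta^2D_n\le\frac{(G_n,\partial_\Delta^2G_n)+|\partial_\Delta G_n|_{\mathcal H}^2}{D_n}\le w_2y^2+C\delta^{1/2}y^2+Cz^{1/2}(y+z)^{3/2}.$$

Substitute this and (21) into (20). The terms in $w_2$ cancel. For small $c_0$, Young's inequality leaves

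$$g(\Delta)-\hat g(\Delta)\le-cy^2+Cz^2.\tag{22}$$

Finally, $|S|\le Cs$ and $\|\Delta\|_1\le C\sqrt s$ imply

$$z^2\le2\eta^2\|\Delta_S\|_1^2+2\eta^2\|\Delta_{S^c}\|_1^2\le C\delta^2y^2+C\delta\lambda\|\Delta_{S^c}\|_1.$$

For small $c_0$, comparing (19) with (22) gives $y^2\le C\sqrt{s\varepsilon}$. This completes (iii), and the case $\varepsilon=0$ is (i). □

## 4. IMPLEMENTATION AND CONVERGENCE

Theorems 1 and 2 hold for all approximate coordinate minimum points at once. The algorithm therefore needs neither a preliminary estimator nor sample splitting.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold on $\mathcal E$ for every feasible starting point.*

*(i) With tolerance $0<\varepsilon\le\lambda^4$, the algorithm stops within $2+2/\varepsilon$ cycles. Up to sign, its output is within $C(s\varepsilon)^{1/4}$ of $\hat\beta$ and within $C\lambda\sqrt s$ of $\theta$.*

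*(ii) With zero tolerance, if the cyclic iterates converge, their limit is $\pm\hat\beta$.*

*(iii) With zero tolerance and independent, uniformly chosen coordinates, the iterates converge to $\hat\beta$ up to sign, almost surely.*

*Proof.* After the first search, $Q\le Q(\hat e_1)+\varepsilon\le1$. Since $Q\ge-1$, there are at most $2/\varepsilon$ further moves. A cycle without a move certifies (4), which proves (i).

For (ii), fix $j$ and a feasible combination of $e_j$ and the limit. Take the same combination of $e_j$ and the current iterate, and rescale it. It is a candidate in each late search in direction $j$. Passing to the limit gives (4) with $\varepsilon=0$.

For (iii), fix $\varepsilon>0$. Whenever the iterate violates (4), the next step lowers $Q$ by more than $\varepsilon$ with probability at least $1/p$. As $Q$ is bounded below, almost surely only finitely many iterates violate (4). Apply Theorem 2(iii) along a sequence $\varepsilon\downarrow0$. □

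Exact searches are not needed for (i). The proofs use (4) only at $\hat e_j$ and at the rescalings of $\beta\pm\sqrt\varepsilon e_j$, so it suffices to compare these three points. By (2), each comparison takes $O(n^2)$ arithmetic operations and function evaluations. With $\varepsilon=\lambda^4\ge n^{-2}$, the whole run takes $O(pn^4)$ such operations. Under the conditions of Theorem 1 alone, the same run returns a point satisfying (13).

The algorithm does not use $\Sigma$, $s$, $k$ or $N$, but the constant $A$ is unknown. Taking $\lambda=A_n\eta$, with $A_n\to\infty$ arbitrarily slowly, removes the need to know it for any fixed link law and $\kappa$. This costs a factor $A_n^2$ in the sample size and $A_n$ in the error.

## 5. NECESSITY OF THE SAMPLE SIZE

### 5.1 Spurious solutions

The next result shows that local minimality cannot replace (4). It also shows that bad coordinate minimum points exist when the sample is too small.

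**Proposition 1.** *Let $\Sigma=I$, $\eta\le c_0$ and $\lambda\ge A\eta$, with $A$ large and $c_0$ small depending on the link law. On $\mathcal E$:*

*(i) If $k\ge2$, then $\hat e_j$ is a strict local minimizer of (3) for every $j$ with $\theta_j=0$.*

*(ii) If $\lambda\ge A\rho_0^k$, then some $\hat e_j$ is a coordinate minimum point.*

*Proof.* By (8), $\|\hat e_j\|_1=1+O(\eta)$, and $\langle\hat e_j,\hat e_l\rangle_n=O(\eta)$ for $j\ne l$.

(i) A feasible point near $\hat e_j$ has the form $\beta=t\hat e_j+u$, with $u_j=0$ and $t=1+O(\eta\|u\|_1+\|u\|_1^2)$. For small $u$, the penalty increases by at least $\lambda\|u\|_1/2$. By Lemma 1, the derivative of $G$ vanishes at $\hat e_j$. So (10) gives $|D_n(\beta)-D_n(\hat e_j)|\le C\eta\|u\|_1+o(\|u\|_1)$, and the penalty dominates.

(ii) Consider a feasible $\beta=t\hat e_j+t'\hat e_l$ with $j\ne l$ and $t\ge|t'|$. The constraint gives $|t'|\le0.8$ and $|t-1|\le(1/2+C\eta)|t'|$. Hence $\|\beta\|_1-\|\hat e_j\|_1\ge|t'|/3$.

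On the segment from $\hat e_j$ to $\beta$, the inner product with $\theta$ is $O(\rho_0)$, and it changes by $O(\rho_0|t'|)$. Lemma 1 and (10) give $|D_n(\beta)-D_n(\hat e_j)|\le C(\rho_0^k+\eta)|t'|$. Thus $Q(\beta)\ge Q(\hat e_j)$.

By symmetry, no feasible point with at most two nonzero entries has a value below $\min_jQ(\hat e_j)$. A vector attaining this minimum satisfies (4) with $\varepsilon=0$. □

Suppose that $\theta$ has $s$ nonzero entries of equal size and that $n\le s^k\log(pn)$. Then $\rho_0^k\le\eta$. Part (ii) gives a coordinate minimum point with correlation at most $s^{-1/2}$, for every $\lambda\ge A\eta$. For these signals the order $s^k\log(pn)$ in Theorems 1 and 2 is therefore exact, including the logarithm.

### 5.2 A lower bound for statistical query algorithms

In the model of Feldman et al. (2017), an algorithm submits functions $f(X,Y)\in[0,1]$ adaptively to an oracle $\mathrm{VSTAT}(n)$. The oracle may return any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi=Ef$. This is the accuracy of an average of $n$ observations.

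Say that a link law has *bounded likelihood ratios* if its density $\varpi(z,y)$, relative to the product of its marginals, lies in $[1/B,B]$ for some $B$. Such laws exist for every $k$. For instance, take $Y$ binary with $P(Y=1\mid Z)=1/2+f(Z)1\{|Z|\le1\}$, where $f$ is a small multiple of the $k$th orthogonal polynomial for the Gaussian weight on $[-1,1]$.

**Theorem 3.** *Let $\Sigma=I$, let the link law have bounded likelihood ratios, and let $\theta$ be any unit vector with $s$ nonzero entries, where $2s^2\le p$. Suppose that an algorithm makes at most $J$ queries to $\mathrm{VSTAT}(n)$. Suppose also that it attains $r(\beta)\ge3/4$ with probability at least $2/3$, for every permutation of the entries of $\theta$ and every valid oracle. There is a constant $c>0$, depending only on the link law, such that for every integer $q\ge1$,*

$$1\le n\le cN/q^k\quad\Longrightarrow\quad J+1\ge\frac cn\Big(\frac p{2s^2}\Big)^q.$$

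If $s\le p^{1/2-\nu}$, taking $q$ to be a large constant shows that any fixed polynomial budget of queries forces $n$ to be at least of order $N$, for large $p$. This holds even when the link law and the values of the coefficients are known. The proof uses the pairwise correlation method of Feldman et al. (2017), after holding the large coefficients fixed.

*Proof of Theorem 3.* Let $\rho$ attain the maximum in (5), and put $\tau=\rho/L(\rho)$. Then $\tau\le\rho_0\le2\rho$ and

$$N=\rho^{2-2k}\tau^{-2}\le4^{k-1}\tau^{-2k}.$$

For small $c$, the condition on $n$ therefore implies $q\tau^2\le1/32$.

Let $\theta^0$ retain the entries of $\theta$ that exceed $\tau$ in absolute value. We have $\|\theta^0\|<\rho$. Otherwise $v=\rho\theta^0/\|\theta^0\|^2$ would be admissible in (5), with $\|v\|_1<\rho/\tau=L(\rho)$. The remaining entries have squared norm at least $3/4$, so more than $q$ of them are nonzero.

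Move these remaining entries to positions outside the support of $\theta^0$, of which there are at least $p/2$. A random choice of positions meets a given choice in $q$ or more places with probability at most $(2s^2/p)^q$. A maximal family with smaller overlaps thus gives permutations $\theta^1,\dots,\theta^M$ of $\theta$ with

$$M\ge(p/2s^2)^q,\qquad|\langle\theta^i-\theta^0,\theta^l-\theta^0\rangle|\le q\tau^2\quad(1\le i<l\le M).$$

Let $P_\otimes$ be the product of $N(0,I)$ and the law of $Y$. For $0\le i\le M$, let $P^i$ have density

$$\varpi_i(x,y)=E\,\varpi\big(x^T\theta^i+\sqrt{1-\|\theta^i\|^2}\,V,\ y\big),\qquad V\sim N(0,1),$$

relative to $P_\otimes$. For $i\ge1$ this is the model with index $\theta^i$. Expanding $\varpi$ in Hermite polynomials gives $P_\otimes(\varpi_i\varpi_l)=\mathcal K(\langle\theta^i,\theta^l\rangle)$, where

$$\mathcal K(t)=1+\sum_{j\ge k}E\big[\{E(h_j(Z)\mid Y)\}^2\big]t^j.$$

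The coefficients are at most one, so $|\mathcal K'(t)|\le C|t|^{k-1}$ for $|t|\le1/2$. For $i,l\ge1$,

$$P_\otimes\{(\varpi_i-\varpi_0)(\varpi_l-\varpi_0)\}=\mathcal K(\langle\theta^i,\theta^l\rangle)-\mathcal K(\|\theta^0\|^2).$$

This is at most $B$ when $i=l$. When $i\ne l$, its absolute value is at most

$$C(\rho^2+q\tau^2)^{k-1}q\tau^2\le Cq^k/N\le1/(2Bn).$$

Let the oracle answer $P^0f$ whenever this answer is valid, and the true mean otherwise. Fix a query $f$, with variance $\sigma^2$ under $P_\otimes$. If $\sigma=0$, the answer $P^0f$ is always valid. Otherwise the allowed error under $P^i$ is at least $\sigma/\sqrt{Bn}$, because $\pi(1-\pi)\ge\operatorname{Var}_{P^i}f\ge\sigma^2/B$.

Suppose that $P^if-P^0f$ exceeds the allowed error for $b$ indices. Summing over them and applying the Cauchy–Schwarz inequality,

$$\frac{b\sigma}{\sqrt{Bn}}\le\sigma\Big(bB+\frac{b^2}{2Bn}\Big)^{1/2}.$$

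Thus $b\le2B^2n$. Negative deviations obey the same bound.

Now fix the random seed of the algorithm and run it with the answers $P^0f$. This run agrees with the run under $P^i$ for all but $4B^2nJ$ indices. Normalize its output to $\|\beta\|=1$. Success for index $i$ requires $|\langle\beta,\theta^i-\theta^0\rangle|\ge1/4$. If this holds for $b$ indices, summing with suitable signs gives $b/4\le(b+b^2/32)^{1/2}$, so $b\le32$.

Averaging over the seed, we obtain $2M/3\le4B^2nJ+32$. The claim follows. □

## 6. DISCUSSIONS

For the criterion (3), the search over whole great circles is what makes the algorithm succeed. With independent predictors and $k\ge2$, a method that guarantees only a local minimizer may return any irrelevant coordinate vector. Under the conditions of Theorem 2, the coordinate minimum property certifies global optimality.

Several restrictions remain. Gaussianity is essential to the proof of Lemma 1, and the model is imposed on the conditional law of $Y$ rather than only on its mean. The constants are not uniform over link laws. The results do not cover the local least squares criterion of Zeng et al. (2012). We have not proved that the cyclic algorithm with zero tolerance always converges. Theorem 3 concerns statistical query algorithms and independent predictors, and it leaves a logarithmic gap. A natural next problem is whether a comparable uniqueness theorem holds for several indices under orthogonality constraints.
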